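# Sharpness of Functional Domination via a Secant Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sason and Verdú showed that the best constant in a linear bound between two $f$-divergences is the supremum of the ratio of their generators, provided that both generators are stationary at 1. This note proves their theorem by comparing one function with one straight line at two points. A single pair of binary distributions, whose masses need not be computed, replaces the asymptotic analysis of a family of pairs. The same comparison gives the best constant under bounded relative information and for generators that are not differentiable.

## I. Basic Definitions

Let $P\ll Q$ be probability measures on a measurable space that has a nontrivial event. Such a space carries a copy of every binary distribution: place one atom inside the event and one outside it.

**Definition 1** (Ali and Silvey [1], Csiszár [2]). For a convex $f\colon(0,\infty)\to\mathbb R$ with $f(1)=0$, set $f(0)=\lim_{u\downarrow0}f(u)$ and

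$$
D_f(P\|Q)=\int f\Bigl(\frac{\mathrm dP}{\mathrm dQ}\Bigr)\,\mathrm dQ\in[0,\infty]. \tag{1}
$$

The function $f$ is called the generator. The generator $|u-1|$ gives the total variation distance $|P-Q|$.

We take $0\cdot\infty=0$. Suprema of ratios of divergences omit the pairs for which the ratio is $\infty/\infty$.

*Remark 1.* Since $\mathrm dP/\mathrm dQ$ has mean 1 under $Q$, adding a multiple of $u-1$ to $f(u)$ leaves (1) unchanged.

Theorem 1 below is the main theorem of Sason and Verdú [3]. Its proof in [4, Theorem 1] is the only earlier one known to me. Harremoës and Vajda [5] had shown that the joint range of two $f$-divergences is the convex hull of their range on binary alphabets.

Comparing a function with a line on the support of a two-point distribution is an established device in problems with a mean constraint. The closest instance I know is Clerico's characterization of e-variables for a bounded mean [6, Theorem 1]. The Diffidence Theorem of Gollier and Kimball [7] and the points of convexity of Niculescu and Rovenţa [8] are closely related. The contribution here is to apply this device to functional domination. None of the cited results is needed in the proofs.

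## II. Functional Domination

### A. Basic Tool

**Theorem 1** ([3, Theorem 1]). *Let $f$ and $g$ be convex on $(0,\infty)$, with $f(1)=g(1)=0$ and $g(u)>0$ for $u\ne1$. Put*

$$
\bar\kappa=\sup_{u>0,\;u\neq1}\frac{f(u)}{g(u)}.
$$

*a) Every pair $P\ll Q$ satisfies*

$$
D_f(P\|Q)\le\bar\kappa\,D_g(P\|Q). \tag{2}
$$

*b) If also $f'(1)=g'(1)=0$, then*

$$
\sup_{P\ne Q}\frac{D_f(P\|Q)}{D_g(P\|Q)}=\bar\kappa. \tag{3}
$$

*Proof.* a) Convexity gives $f(\frac12)+f(\frac32)\ge0$, so $\bar\kappa\ge0$. If $\bar\kappa<\infty$, then $f\le\bar\kappa g$ on $[0,\infty)$, and integration gives (2). If $\bar\kappa=\infty$, then (2) is trivial, because $D_g(P\|Q)>0$ unless $P=Q$.

b) Let $c$ be the left side of (3). By a), $c\le\bar\kappa$. Suppose that $c<\bar\kappa$. Then $c$ is finite, and $h=cg-f$ is negative at some $t\neq1$. Let $\ell$ be the affine function with

$$
\ell(1)=0,\qquad \ell(t)=h(t)<0.
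$$

On the side of 1 opposite to $t$, the value $\ell(s)$ is a fixed positive multiple of $|s-1|$. In contrast, $h(s)=o(|s-1|)$, because $h(1)=h'(1)=0$. Hence $h(s)<\ell(s)$ for some $s>0$ on that side.

Write $1=qs+(1-q)t$ with $0<q<1$. Then

$$
P=\bigl(qs,\;(1-q)t\bigr),\qquad Q=(q,\;1-q) \tag{4}
$$

are distinct probability distributions, and

$$
\begin{aligned}
c\,D_g(P\|Q)-D_f(P\|Q)&=q\,h(s)+(1-q)\,h(t)\\
&<q\,\ell(s)+(1-q)\,\ell(t)=\ell(1)=0.
\end{aligned} \tag{5}
$$

This contradicts the definition of $c$. ∎

*Remark 2.* The proof of b) includes the case $\bar\kappa=\infty$. All four masses in (4) are positive, so (3) also holds when the supremum is restricted to mutually absolutely continuous binary pairs.

*Remark 3.* Only the derivative of $h$ on the side opposite to $t$ was used. If $\bar\kappa$ is already the supremum over $u>1$, it therefore suffices that the left derivatives of $f$ and $g$ vanish at 1. The symmetric statement holds for $u<1$. This is the refinement in [4, Remark 3].

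### B. Comparison with the Original Proof

Part a) is immediate and is proved in the same way in [4]. For part b), the proof in [4] fixes $\nu\neq1$ and introduces binary distributions with $P_\varepsilon(0)=\nu\varepsilon$ and $Q_\varepsilon(0)=\varepsilon$. It writes out both divergences, whose ratio has the form $0/0$ as $\varepsilon\to0$. It evaluates this limit through the substitution $\varepsilon=\alpha/(\nu-1+\alpha)$, and then optimizes over $\nu$.

That proof is already short, and it too rests on binary pairs and the derivative at 1. The simplification is that its calculation disappears. Passing from the ratio to the difference $h=cg-f$ reduces the question to a sign. The secant $\ell$ decides that sign, because its average is zero. No family of measures, change of variable or limit of a ratio remains, and even the value of $q$ is not needed.

Moreover, (5) uses only $h(s)<\ell(s)$ and $h(t)=\ell(t)$, and no regularity of $f$ or $g$. The remaining sections, which are not needed for Theorem 1, take advantage of this.

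## III. Bounded Relative Information

Fix $0\le m<1<M\le\infty$. Let $\mathcal P(m,M)$ be the set of pairs $P\ll Q$ with $P\neq Q$ and

$$
m\le\frac{\mathrm dP}{\mathrm dQ}\le M\qquad Q\text{-almost surely}.
$$

These are bounds on the relative information $\log(\mathrm dP/\mathrm dQ)$. In the notation of [3], they read $\beta_2\ge m$ and $\beta_1^{-1}\le M$. The choice $(m,M)=(0,\infty)$ imposes no constraint.

### A. Generators Stationary at 1

**Theorem 2** (cf. [3, Theorem 5 and Remark 8]). *For $f$ and $g$ as in Theorem 1a),*

$$
\sup_{\mathcal P(m,M)}\frac{D_f(P\|Q)}{D_g(P\|Q)}\le\sup_{u\in(m,M)\setminus\{1\}}\frac{f(u)}{g(u)},
$$

*with equality if $f'(1)=g'(1)=0$.*

*Proof.* A pointwise bound on $(m,M)$ extends by continuity to the finite endpoints, so the inequality follows as in Theorem 1a). For equality, repeat the proof of Theorem 1b) with $t\in(m,M)$, taking $s$ close enough to 1 that $s\in(m,M)$. The pair (4) then belongs to $\mathcal P(m,M)$. ∎

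### B. Arbitrary Generators

Without the derivative condition, (3) can fail. Nevertheless, every valid linear bound comes from functional domination after a shift as in Remark 1. This is the counterpart of [6, Theorem 1] for divergences.

**Theorem 3.** *Let $f$ and $g$ be convex on $(0,\infty)$ with $f(1)=g(1)=0$, and let $0\le c<\infty$. Then $D_f\le c\,D_g$ on $\mathcal P(m,M)$ if and only if some $b\in\mathbb R$ satisfies*

$$
f(u)+b\,(u-1)\le c\,g(u)\qquad\text{for all }u\in(m,M). \tag{6}
$$

*Consequently, if $g(u)>0$ for $u\neq1$, then*

$$
\sup_{\mathcal P(m,M)}\frac{D_f(P\|Q)}{D_g(P\|Q)}=\min_{b\in\mathbb R}\;\sup_{u\in(m,M)\setminus\{1\}}\frac{f(u)+b\,(u-1)}{g(u)}. \tag{7}
$$

*Proof.* If (6) holds, extend it to the finite endpoints, integrate, and use Remark 1.

Conversely, assume the divergence inequality and put $h=cg-f$. Given $m<s<1<t<M$, let $\ell$ be the affine function that agrees with $h$ at 1 and at $t$. If $h(s)<\ell(s)$, then (5) would contradict the assumption. Thus $h(s)\ge\ell(s)$, that is,

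$$
\frac{h(s)}{s-1}\le\frac{h(t)}{t-1}.
$$

Since $s$ and $t$ vary independently, some real $b$ lies between all the left sides and all the right sides. Then $h(u)\ge b\,(u-1)$ on $(m,M)$, which is (6).

Finally, each supremum in (7) is nonnegative by convexity. We have shown that the left side is at most a finite $c\ge0$ exactly when the supremum on the right is at most $c$ for some $b$. This proves (7), including attainment of the minimum. ∎

**Example 1.** Take $(m,M)=(0,\infty)$, $f(u)=|u-1|$ and $g(u)=2|u-1|+1-u$. As observed in [4, Example 1], $\bar\kappa=1$ although $D_f=\frac12D_g$. Formula (7) gives the correct constant $\frac12$ at $b=-\frac12$.

## IV. Reverse Pinsker Inequalities

The generator of total variation has a corner at 1, so Theorem 1b) does not apply to it. Theorem 3 does, and it yields the following known result without a further construction.

**Corollary 1** (cf. Binette [9, Theorem 1 and Corollary 3]). *For convex $f$ with $f(1)=0$,*

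$$
\sup_{\mathcal P(m,M)}\frac{D_f(P\|Q)}{|P-Q|}=\frac12\left(\frac{f(m)}{1-m}+\frac{f(M)}{M-1}\right), \tag{8}
$$

*where the last fraction means $\lim_{u\to\infty}f(u)/u$ if $M=\infty$.*

*Proof.* For $g(u)=|u-1|$, condition (6) says that

$$
\frac{f(s)}{1-s}\le c+b\quad(m<s<1),\qquad \frac{f(t)}{t-1}\le c-b\quad(1<t<M).
$$

By convexity, $f(u)/(u-1)$ is nondecreasing. The suprema of the two left sides are therefore the two fractions in parentheses in (8). A suitable $b$ exists exactly when their sum is at most $2c$. ∎

*Remark 4.* With $(m,M)=(0,\infty)$, formula (8) is [3, Theorem 4]. With $f(u)=u\log u$, $m=\beta_2$ and $M=\beta_1^{-1}$, it gives the reverse Pinsker inequality of [3, Theorem 11].
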